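# Global Exponential Tracking of Catenaries and Slow Maneuvers for a Quadrotor with a Continuum Tether and a Passive End Damper

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a quadrotor tied to the ground by a heavy continuum tether that has no internal damping and may swing, loop and go slack. A passive spring and damper join the tether to the vehicle. We prove that every smooth, taut and sufficiently slow motion whose thrust stays away from zero, including hovering on a catenary, then attracts all finite-energy motions at a uniform exponential rate. Only the attitude dynamics uses feedback. For an elastic tether with a small bending stiffness $\beta>0$, solutions exist globally and converge up to a position error $O(\sqrt\beta)$. The convergence is exact for the limits of these solutions as the tether becomes inextensible and perfectly flexible. If the elastic tether with $\beta>0$ is attached rigidly instead, no bounded thrust achieves a uniform rate. Contact is not modeled.

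## I. Introduction

A tether supplies a quadrotor with power and a data link, but it also adds a lightly damped structure whose shape is hard to measure. Most control systems for tethered vehicles treat it as a straight link [2], [3], [4].

Lee [1] modeled the tether as a chain of $n$ rigid links. His simulations show that a controller designed for a straight link leaves persistent lateral vibrations, even at a high tension. He removed them near the vertical equilibrium by linear feedback from the state of every link. Kotaru and Sreenath [5] treat moving references for such chains, again by linearization and full state feedback. Predictive control of a continuum cable has been demonstrated in simulation [6]. These works leave a basic question open: can a flexible tether be brought onto a desired curved motion from an arbitrary state, without measuring its shape?

Boundary stabilization is well understood for linearized cables [7], [8], [9]. For geometrically exact strings and beams, the controllability and stabilization theorems of [10], [11] are local. Global Lyapunov designs exist for marine risers, which are rods stabilized about a straight state [12]. For the inextensible string, global generalized solutions are constructed in [13], and exponential decay is proved for its overdamped version in [14]. We know of no global result for a curved or moving reference when the string has inertia and no distributed damping.

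The obstacle is the tension. Energy does not bound it, and it can be impulsive when slack is taken up. If the reference is curved or turning, the tension error multiplies the direction error in the usual identities, and this product has no sign. We cancel it with a nonlocal multiplier built from the reference. The remainder is dominated by a term that the same multiplier produces with a favorable sign, at any amplitude. The other ingredients are classical: relative energy [15], wave equation multipliers [16], and exponential weights [17]. Multiplying by the position to bound the tension appears in [13].

The contributions are:

1. a global Lyapunov inequality for the tether about any smooth taut motion, uniform in the inextensible limit (Proposition 2);
2. global exponential tracking of slow taut motions for the complete quadrotor with a passive mount, up to an error caused by bending stiffness that vanishes in the limit (Propositions 4 and 5);
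3. a proof that, for an elastic tether with bending stiffness, bounded thrust cannot replace the mount (Proposition 6).

The second item is the main result. As in [1], ground contact and self-contact are ignored. Unlike the links of [1], our tether cannot carry compression. Our constants are conservative.

## II. Dynamics of a Quadrotor with a Continuum Tether

The origin is at the anchor, and $e_3$ points along gravity, whose magnitude is $g>0$. Units are chosen so that the tether has length one and mass one. The unit of force is fixed in Section III.

The material point $s\in[0,1]$ is at $r(s,t)\in\mathbb R^3$, with $r(0,t)=0$. Subscripts $s,t$ denote derivatives. Integrals without limits are over $s\in[0,1]$, and $\|\cdot\|$ is the norm of $L^2(0,1)$.

### A. Equations of Motion

Let $\epsilon\ge0$ be the axial compliance and $\beta\ge0$ the bending stiffness. The tension $T$, the direction $q$ and the axial force $N$ satisfy

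$$
r_s=(1+\epsilon T)q,\qquad N=Tq,\qquad |q|\le1,\qquad T\ge0,\qquad T(1-|q|)=0. \tag{1}
$$

The tether is slack where $|q|<1$. For $\epsilon>0$, the vector $q$ is the projection of $r_s$ onto the unit ball, and $N=(r_s-q)/\epsilon$ is the gradient of $W(r_s)=(|r_s|-1)_+^2/(2\epsilon)$. Both are Lipschitz functions of $r_s$. For $\epsilon=0$, the tension is a Lagrange multiplier.

We take $\frac\beta2\|r_{ss}\|^2$ as the bending energy, with both ends free of moment. Let $F(t)$ be the force applied at $s=1$, and let $\mathcal V=\{\psi\in H^2(0,1;\mathbb R^3):\psi(0)=0\}$. The equation of the tether is

$$
\frac d{dt}\int r_t\cdot\psi+\int\big(N\cdot\psi_s+\beta r_{ss}\cdot\psi_{ss}\big)=\int ge_3\cdot\psi+F\cdot\psi(1),\qquad\psi\in\mathcal V. \tag{2}
$$

For taut motions with $\epsilon=\beta=0$, this is the formal limit of the chain in [1] as $n\to\infty$.

The quadrotor has mass $m$, inertia $J$, position $x$, attitude $R\in\mathsf{SO(3)}$ and angular velocity $\Omega$. Its inputs are the thrust magnitude $f$ and the moment $M$:

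$$
m\ddot x=u+mge_3-F,\qquad u=-fRe_3,\qquad \dot R=R\hat\Omega,\qquad J\dot\Omega+\Omega\times J\Omega=M. \tag{3}
$$

Here $\hat\Omega$ is the cross-product matrix. The *mount* is an isotropic spring of zero natural length in parallel with a damper. It joins the tether to the mass center:

$$
F=kz+c\dot z,\qquad z=x-r(1,t),\qquad k,c>0. \tag{4}
$$

### B. Solutions

A *solution* means either of the following.

- For $\epsilon,\beta>0$, it is a finite-energy weak solution. This requires $r\in L^\infty_{loc}([0,\infty);\mathcal V)$, $r_t\in L^\infty_{loc}([0,\infty);L^2)$ and $r(1,\cdot)\in H^1_{loc}([0,\infty))$, with (2) holding in distributions. The weakly continuous pair $(r,r_t)$ must attain its initial value strongly in $\mathcal V\times L^2$.
- For $\beta=0$ and $\epsilon\ge0$, it is a classical solution, with $r\in C^2$ and $T$ continuous. Statements about it refer to its interval of existence.

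**Proposition 1.** *Let $\epsilon,\beta>0$. For any initial state with $(r,r_t)\in\mathcal V\times L^2$ and any locally bounded thrust $u(t)$, the translational dynamics (1)–(4) has a solution for all $t\ge0$. The same holds in two other cases, where $F_0,u_0$ are locally bounded:*

- *the tether alone, with $F=F_0(t)-c\,r_t(1,t)$;*
- *a rigid attachment $x=r(1,t)$ in place of (4), with $u=u_0(t)-k_v\dot x$ and $k_v\ge0$.*

*Proof.* See Appendix A.

We do not need uniqueness, since the estimates below hold for every solution.

## III. Control System Design with a Passive Mount

### A. Problem Formulation

A desired motion is specified by its axial force $N_d(s,t)$.

**Assumption 1.** The field $N_d$ is of class $C^2$ on $[0,1]\times[0,\infty)$. It is bounded by $\Lambda$, together with its partial derivatives up to order two. Moreover, $T_d=|N_d|\ge1$ and $0\le\epsilon\le1$.

For a desired tension bounded away from zero, $T_d\ge1$ is a choice of the unit of force. The desired direction, shape and end force, and the residual of the string equation, are

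$$
q_d=\frac{N_d}{T_d},\qquad y=\int_0^s(q_d+\epsilon N_d),\qquad F_d=N_d(1,t),\qquad d=\partial_sN_d+ge_3-y_{tt}. \tag{5}
$$

The desired motion is *feasible* if $d=0$. Its speed is measured by

$$
\nu=\sup_{s,t}\big(|\partial_tN_d|+|\partial_s\partial_tN_d|+|\partial_t^2N_d|\big).
$$

Its curvature and the variation of its tension along the tether need not be small.

The tracking errors are

$$
w=r-y,\qquad v=w_t(1,t),\qquad e_N=N-N_d,\qquad e_F=F-F_d,\qquad\Psi=1-q\cdot q_d .
$$

The last is the error function on the sphere used in [1], here extended to the ball. Define

$$
D=T_d\Psi+\tfrac\epsilon2|e_N|^2,\qquad G=(T+T_d)\Psi+\epsilon|e_N|^2,
$$

$$
E=\int\Big(\tfrac12|w_t|^2+D+\tfrac\beta2|r_{ss}|^2\Big),\qquad Q=\int\Big(\tfrac12|w_t|^2+G+\tfrac\beta2|r_{ss}|^2\Big).
$$

Since $w_s=q-q_d+\epsilon e_N$, $\;T|q|^2=T$ and $|q-q_d|^2\le2\Psi$, we have

$$
e_N\cdot w_s=G\ge D\ge\tfrac14|w_s|^2. \tag{6}
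$$

Hence $Q\ge E$ and $\sup_s|w|\le\|w_s\|\le2\sqrt E$. The objective is to make $E$ decay exponentially from every initial state.

### B. Lyapunov Functions for the Tether

For a matrix field $B(s,t)$, write $(H_Bw)(s)=\int_0^sBw_s$. Let

$$
A_0=\frac{q_d(\partial_tq_d)^T}{1+\epsilon T_d},\qquad A_1=\frac{q_d(\partial_sq_d)^T}{1+\epsilon T_d},\qquad a(s)=\frac{e^{\lambda s}-1}{\lambda},\qquad B_1=\frac{a'}{16}I+aA_1,
$$

and define

$$
P=\int w_t\cdot H_{A_0}w,\qquad X=64\int w_t\cdot\big(aw_s+H_{B_1}w\big).
$$

The matrices $A_0$ and $A_1$ cancel the tension terms caused by the turning and by the curvature of the reference, respectively.

**Proposition 2.** *Under Assumption 1, there are $\lambda,C>0$ and $\beta_0\in(0,1]$, depending only on $\Lambda$, with the following property. If $\beta\le\beta_0$, every solution of (1), (2) with $F\in L^2_{loc}$ satisfies $|P|\le C\nu E$, $\;|X|\le CE$, and*

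$$
\frac d{dt}(E+P)\le e_F\cdot v+C\nu\big(Q+|e_F|^2+\beta\big)+C\|d\|\sqrt Q, \tag{7}
$$

$$
\dot X\le-Q+C\big(|v|^2+|e_F|^2+\|d\|^2+\beta\big). \tag{8}
$$

*Proof.* See Appendix B.

Inequality (8) says that an error anywhere in the tether is detected through the force and the velocity at one end. It requires no smallness of the error or of $\nu$.

### C. Simplified Dynamic Model

Suppose first that the end force can be commanded directly. For any $c>0$, choose

$$
F=F_d-cv. \tag{9}
$$

**Proposition 3.** *Let Assumption 1 hold and $\beta\le\beta_0$. There are $\nu_0,\gamma,C>0$, depending only on $\Lambda$ and $c$, such that for $\nu\le\nu_0$ every solution of (1), (2), (9) satisfies*

$$
E(t)\le Ce^{-\gamma t}E(0)+C\int_0^te^{-\gamma(t-\tau)}\big(\|d\|^2+\beta\big)\,d\tau .
$$

*Proof.* See Appendix C.

### D. Full Dynamic Model

In the full model, the mount takes the place of (9). Let $z_d$ be any solution of $c\dot z_d+kz_d=F_d$, and set

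$$
x_d=y(1,t)+z_d,\qquad u_d=m\ddot x_d-mge_3+F_d.
$$

The desired thrust $u_d$ is bounded. With $e_x=x-x_d$ and $e_z=z-z_d$, define

$$
\mathcal E=E+\tfrac m2|\dot e_x|^2+\tfrac k2|e_z|^2,\qquad\Delta=\|d\|^2+|u-u_d|^2+\beta .
$$

Since $e_x=w(1,t)+e_z$, the function $\mathcal E$ also bounds the position error of the vehicle.

**Assumption 2.** There is a smooth attitude command $R_d(t)$, with bounded angular velocity and acceleration, such that $u_d=-|u_d|R_de_3$.

This holds if $u_d$ is smooth, has bounded derivatives, and stays away from zero. Indeed, with $b=-u_d/|u_d|$, solve $\dot R_d=(b\times\dot b)^\wedge R_d$ from $R_d(0)e_3=b(0)$.

The attitude equations in (3) do not involve the tether. For such a command, the hybrid feedback of [18] makes the attitude and angular velocity errors globally exponentially stable. Thus, from any initial attitude and angular velocity,

$$
|R(t)-R_d(t)|\le C_Re^{-\gamma_Rt}, \tag{10}
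$$

where only $C_R$ depends on the initial condition. The control system is

$$
f=|u_d(t)|,\qquad M=\text{any attitude controller that ensures (10)}. \tag{11}
$$

**Proposition 4 (main result).** *Consider (1)–(4) with any $m,k,c>0$. Let Assumption 1 hold and $\beta\le\beta_0$. There are $\nu_0,\gamma,C>0$, depending only on $\Lambda,m,k,c$, such that the following hold for every locally bounded thrust and every solution.*

*(i) If $\nu\le\nu_0$, then*

$$
\mathcal E(t)+\int_0^te^{-\gamma(t-\tau)}|e_F|^2d\tau\le Ce^{-\gamma t}\mathcal E(0)+C\int_0^te^{-\gamma(t-\tau)}\Delta\,d\tau. \tag{12}
$$

*(ii) If, in addition, the desired motion is feasible and Assumption 2 holds, then (11) gives*

$$
\mathcal E(t)\le C\Big(\mathcal E(0)+\frac{C_R^2}{\gamma_R}\sup|u_d|^2\Big)e^{-\min\{\gamma,\gamma_R\}t}+C\beta. \tag{13}
$$

*(iii) Without any restriction on $\nu$,*

$$
\mathcal E(t)\le Ce^{Ct}\Big(\mathcal E(0)+\int_0^t\Delta\,d\tau\Big). \tag{14}
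$$

*Proof.* See Appendix D.

The constants do not depend on the size of the initial error, on $\epsilon$, or on $\beta$. The integral on the left of (12) shows that the end force is tracked in mean square. The term $C\beta$ arises because feasibility refers to a string without bending stiffness.

The speed condition is only needed eventually. If it holds after some time, apply (14) first and then (12). A fast maneuver of finite duration therefore changes only the constants.

For $\epsilon=\beta=0$, Proposition 4 covers classical solutions, which need not be global. We obtain global motions as follows. Fix a locally bounded thrust, an initial state of the vehicle, an initial velocity in $L^2$, and any Lipschitz shape $r_0$ with $r_0(0)=0$ and $|r_0'|\le1$. Take positive $\epsilon_j,\beta_j\to0$ and $r_0^j\in\mathcal V$ such that

$$
|(r_0^j)'|\le1,\qquad r^j_0\to r_0\ \text{ in }H^1,\qquad\beta_j\|(r_0^j)''\|^2\to0 .
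$$

Mollifying $r_0'$ gives such data. A *limit motion* is a locally uniform limit $(r,x)$ of a subsequence of the corresponding solutions. For a limit motion, $\mathcal E$ and $\Delta$ are evaluated with $\epsilon=\beta=0$ and $q=r_s$.

**Proposition 5.** *(i) Limit motions exist for all $t\ge0$. They satisfy $|r_s|\le1$, and $r_{tt}=N_s+ge_3$ in distributions for a locally finite vector measure $N$.*

*(ii) If Assumption 1 holds and $\nu\le\nu_0$, then for every limit motion and almost every $t$, the error $\mathcal E(t)$ is bounded by the right side of (12). In particular, under the hypotheses of Proposition 4(ii), estimate (13) holds with $\beta=0$.*

*(iii) Suppose that the same data and thrust admit a classical solution with $\epsilon=\beta=0$, $T>0$ and $N\in C^2$ on $[0,1]\times[0,t_1]$. Then every limit motion coincides with it on $[0,t_1]$.*

*Proof.* See Appendix E.

Outside the situation in (iii), we do not claim that the measure $N$ satisfies (1).

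### E. Examples

In these examples, $z_d(0)=F_d(0)/k$.

*1) Hovering.* For a constant $F_d$, the field $N_d=F_d+g(1-s)e_3$ is feasible and has $\nu=0$. Its tension is positive if $F_d$ has a horizontal component, or if $F_d$ points upward with $|F_d|>g$. The latter case covers the vertical configuration of [1] with any positive excess thrust. The borderline thrust used in [1] gives zero tension at the anchor and is not covered.

Every point $p$ with $|p|<1$ off the vertical axis is the end of such a catenary. To see this, minimize

$$
F_d\mapsto\int\big(|N_d|+\tfrac\epsilon2|N_d|^2\big)-F_d\cdot p .
$$

This function is coercive, and it is $C^1$ because $N_d$ vanishes for at most one $s$. At a minimizer, $y(1)=p$. The minimizer is not vertical, since otherwise $p$ would lie on the vertical axis. The vehicle hovers at $p+F_d/k$ under constant thrust.

*2) Feasible maneuvers.* For chains with lumped masses, the anchor force is a flat output [5]. It also generates motions of the continuum. Let $n:\mathbb R\to\mathbb R^3$ extend to a bounded holomorphic function on a strip about the real axis, as any trigonometric polynomial does. Suppose that $|n(\tau)-gse_3|\ge2$ for all real $\tau$ and $s\in[0,1]$.

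For all small $\delta>0$, there is then a smooth feasible motion with $N_d(0,t)=n(\delta t)$. It satisfies Assumption 1 with $\Lambda$ independent of $\delta$ and $\epsilon$, and $\nu=O(\delta)$ (see Appendix F). Hence the speed condition holds when $\delta$ is small enough.

*3) The straight-link approximation.* Return to physical units, with tether length $L$ and mass per length $\rho$. Let $q_d(t)$ be any smooth direction command with bounded derivatives, such as the figure eight in [1]. Choose a constant tension $T_d$ and a mount with

$$
k=\bar k\,T_d/L,\qquad c=\bar c\sqrt{\rho T_d},
$$

where $\bar k,\bar c>0$ are fixed. Use $T_d$ as the unit of force, so that the unit of time is $t_0=L\sqrt{\rho/T_d}$.

The scaled reference is $N_d=q_d(t_0t)$. For large $T_d$ it has $\Lambda=1$ and $\nu=O(t_0)$, and its scaled thrust is $q_d+o(1)$. Both assumptions and the speed condition therefore hold. Its residual satisfies $\|d\|\le\rho L(g+2L\sup|\ddot q_d|)/T_d$. By Proposition 5, every limit motion under (11) obeys

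$$
\limsup_{t\to\infty}\ \sup_{0\le s\le L}\frac{|r(s,t)-sq_d(t)|}{L}\le C\,\frac{\rho L\,\big(g+2L\sup|\ddot q_d|\big)}{T_d},
$$

where $C$ depends only on $m/(\rho L)$, $\bar k$ and $\bar c$. With the mount, a high tension thus justifies the straight-link model for a command of any speed and from any initial state.

## IV. Control System Design for Rigid Attachment

We now replace (4) by $x=r(1,t)$, as in [1], and allow the thrust vector $u$ to be chosen freely. The force $F$ is eliminated between (2) and (3), and a solution is required to have locally bounded $\dot x$. The reference is a hovering state from Example 1 that satisfies Assumption 1. Thus

$$
u_d=F_d-mge_3,\qquad\mathcal E=E+\tfrac m2|\dot x|^2 .
$$

**Proposition 6.** *Fix $\epsilon\in(0,1]$ and $\beta\in(0,\beta_0]$.*

*(i) For any $K,\bar u,t_1>0$, there is an initial state with $r=y$, $\dot x=0$ and kinetic energy $K$ such that every solution with $|u|\le\bar u$ has $\mathcal E(t)\ge K/2$ on $[0,t_1]$.*

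*(ii) Under $u=u_d-k_v\dot x$ with any $k_v>0$, every solution satisfies $\dot x\to0$ and $\limsup_{t\to\infty}\|w_s\|^2\le C\beta$, where $C$ depends only on $\Lambda$.*

*Proof.* See Appendix G.

By (ii), velocity feedback still brings the shape to within $O(\sqrt\beta)$ of the catenary from every state. By (i), the estimate $\mathcal E(t)\le Ce^{-\gamma t}\mathcal E(0)+C\beta$ fails for every controller whose thrust is bounded in terms of the initial energy, even one that measures the whole tether. This is a nonlinear form of the known obstruction to stabilization by compact feedback [19], [9]. The mass of the vehicle reflects short waves, whereas the mount absorbs them.

## Appendix

### A. Proof of Proposition 1

Use Galerkin's method on nested subspaces of $\mathcal V$ that contain the initial shape and have dense union. Choose strongly convergent initial velocities. The resulting differential equations are globally Lipschitz in the state. The energy

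$$
\mathcal H=\int\Big(\tfrac12|r_t|^2+W(r_s)+\tfrac\beta2|r_{ss}|^2\Big)+\tfrac m2|\dot x|^2+\tfrac k2|z|^2
$$

satisfies

$$
\dot{\mathcal H}=-c|\dot z|^2+\int ge_3\cdot r_t+(u+mge_3)\cdot\dot x. \tag{15}
$$

On each $[0,t_1]$, this bounds $r$ in $L^\infty(\mathcal V)$, $r_t$ in $L^\infty(L^2)$, and $r_t(1,\cdot)=\dot x-\dot z$ in $L^2$. By interpolation and the Arzelà–Ascoli theorem, a subsequence converges in $C([0,t_1];C^1)$. Hence $N$ converges uniformly. All other terms are linear, so a diagonal limit solves the equations.

The limit is weakly continuous and satisfies $\limsup_{t\to0}\mathcal H(t)\le\mathcal H(0)$. It therefore attains the initial data strongly.

For the tether alone, omit the last two terms of $\mathcal H$. The boundary power is then at most $|F_0|^2/(2c)-\frac c2|r_t(1,t)|^2$. For the rigid attachment, set $z=0$. In both cases the same argument applies.

### B. Proof of Proposition 2

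Here $C$ depends only on $\Lambda$.

*1) Cancellation of the tension error.* Let $\partial$ be $\partial_t$ or $\partial_s$, and let $A$ be $A_0$ or $A_1$ accordingly. We have $q_d\cdot\partial q_d=0$. We also have $N\cdot\partial q=0$ almost everywhere, because $|q|=1$ where $T>0$. Differentiating $D=T_d-N_d\cdot q+\frac\epsilon2|e_N|^2$ gives

$$
\partial D-e_N\cdot\partial w_s=\Psi\,\partial T_d+(T-T_d)\,q\cdot\partial q_d .
$$

By (1),

$$
e_N\cdot q_d=T-T_d-T\Psi,\qquad w_s\cdot\partial q_d=(1+\epsilon T)\,q\cdot\partial q_d .
$$

It follows that

$$
\partial D=e_N\cdot\partial w_s+e_N\cdot Aw_s+\varrho, \tag{16}
$$

where

$$
\varrho=\Psi\,\partial T_d+(q\cdot\partial q_d)\Big(T\Psi-\frac{\epsilon(T-T_d)(e_N\cdot q_d)}{1+\epsilon T_d}\Big).
$$

Since $T_d\ge1$, both $|\partial T_d|$ and $|\partial q_d|$ are at most $|\partial N_d|$. Also $|T-T_d|\le|e_N|$. Hence

$$
|\varrho|\le|\partial N_d|\,G. \tag{17}
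$$

Write $\varrho_0$ and $\varrho_1$ for the remainders belonging to $\partial_t$ and $\partial_s$.

*2) Three identities.* By (2) and (5),

$$
\int\big(w_{tt}\cdot\psi+e_N\cdot\psi_s+\beta r_{ss}\cdot\psi_{ss}\big)=\int d\cdot\psi+e_F\cdot\psi(1).
$$

Taking $\psi=w_t$ and using (16), we obtain

$$
\dot E=e_F\cdot v+\int\big(e_N\cdot A_0w_s+\varrho_0+\beta r_{ss}\cdot y_{sst}+d\cdot w_t\big). \tag{18}
$$

Next take $\psi=aw_s$. Use (6) and (16), and integrate by parts the terms $aD_s$, $a(|w_t|^2)_s$ and $\beta a(|r_{ss}|^2)_s$. Since $a(0)=0$ and $\beta r_{ss}(1)=0$,

$$
\begin{aligned}
\frac d{dt}\int aw_t\cdot w_s={}&a(1)\Big(\tfrac12|v|^2+e_F\cdot w_s(1)-D(1)\Big)-\int a'\Big(\tfrac12|w_t|^2+G-D+\tfrac32\beta|r_{ss}|^2\Big)\\
&+\int a\big(e_N\cdot A_1w_s+\varrho_1+d\cdot w_s\big)-\beta\int r_{ss}\cdot\big(a''w_s-2a'y_{ss}-ay_{sss}\big).
\end{aligned} \tag{19}
$$

Finally, for $B\in C^1$ take $\psi=H_Bw$. Integrating $\int_0^sBw_{st}$ by parts gives

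$$
\begin{aligned}
\frac d{dt}\int w_t\cdot H_Bw={}&\int w_t\cdot\Big(Bw_t-\int_0^sB_sw_t+\int_0^sB_tw_s\Big)-\int e_N\cdot Bw_s\\
&-\beta\int r_{ss}\cdot\big(Br_{ss}-By_{ss}+B_sw_s\big)+\int d\cdot H_Bw+e_F\cdot(H_Bw)(1).
\end{aligned} \tag{20}
$$

*3) Justification.* For classical solutions, (2) extends to $\psi\in H^1$ with $\psi(0)=0$, so these calculations are valid as written.

For weak solutions, mollify (2) in time and mark mollified quantities by a tilde. Since $N\in L^\infty_{loc}(H^1)$, the mollified equation gives $\tilde r(t)\in H^4$ and $\tilde r_{ss}=0$ at both ends. All three test functions, formed from $\tilde w=\tilde r-y$, are therefore admissible.

As the mollification is removed, $\tilde w$, $\tilde w_t$ and $\tilde N$ converge in $L^2_{loc}(H^2)$, $L^2_{loc}(L^2)$ and $L^2_{loc}(H^1)$, respectively. Also $\tilde w_t(1)$ and $\tilde F$ converge in $L^2_{loc}$. This proves (20). It also proves (19), where (16) is applied after passing to the limit.

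For (18), the only remaining term is

$$
\int(\tilde N-N_d)\cdot\tilde w_{st}=\big[(\tilde N-N_d)\cdot\tilde w_t\big]_{s=1}-\int(\tilde N-N_d)_s\cdot\tilde w_t .
$$

Its limit in distributions is unchanged if $\tilde N$ is replaced by $\nabla W(\tilde r_s)$, which converges to $N$ weakly in $L^2_{loc}(H^1)$. After this replacement, (16) applies to $\tilde r$, and (18) follows.

Each functional therefore agrees almost everywhere with a locally absolutely continuous function that has the correct value at $t=0$. Differential inequalities may be integrated from $0$ or from almost any later time. The resulting upper bounds on $E$ and $\mathcal E$ hold at every time by weak lower semicontinuity.

*4) Proof of (7).* The fields $A_0$, $\partial_sA_0$, $\partial_tA_0$ and $y_{sst}$ are bounded by $C\nu$. Thus $|P|\le C\nu E$. Add (18) to (20) with $B=A_0$. The terms $e_N\cdot A_0w_s$ cancel. By (6) and (17), the remaining terms other than $e_F\cdot v$ are bounded by

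$$
C\nu\big(Q+\beta\|r_{ss}\|+|e_F|\sqrt Q\big)+C\|d\|\sqrt Q .
$$

Young's inequality gives (7).

*5) Proof of (8).* Let $C_0\ge1$ bound $\partial_sN_d$, $A_1$, $\partial_sA_1$ and $\partial_tA_1$. Set $\lambda=64C_0$ and $\omega=a'=e^{\lambda s}$, so that $a\le\omega/\lambda$. For $B=B_1$,

$$
|aA_1|\le\frac{\omega}{64},\quad|a\varrho_1|\le\frac{\omega G}{64},\quad|B|\le\frac{5\omega}{64},\quad|B_s|\le\frac{6\lambda\omega}{64},\quad|B_t|\le\frac\omega{64}. \tag{21}
$$

Write $\|\phi\|_\omega^2=\int\omega|\phi|^2$. For nonnegative functions $\phi,\chi$,

$$
\int_0^1\phi(s)\int_0^s\omega(\sigma)\chi(\sigma)\,d\sigma\,ds\le\frac2\lambda\|\phi\|_\omega\|\chi\|_\omega. \tag{22}
$$

Indeed, $\omega(\sigma)=\omega(s)^{1/2}\omega(\sigma)^{1/2}e^{-\lambda(s-\sigma)/2}$, and the convolution kernel has $L^1$ norm at most $2/\lambda$.

By (6), (21) and (22), the first integral on the right of (20) is at most

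$$
\frac{17}{64}\|w_t\|_\omega^2+\frac{1}{32\lambda}\|w_t\|_\omega\|w_s\|_\omega\le\frac{18}{64}\|w_t\|^2_\omega+\frac1{64}\int\omega G .
$$

The next term of (20) is

$$
-\int e_N\cdot Bw_s=-\frac1{16}\int\omega G-\int a\,e_N\cdot A_1w_s,
$$

and its last part cancels the corresponding term of (19). Furthermore, $G-D\ge0$, and $r_{ss}\cdot Br_{ss}\ge0$ by (21). At the boundary, (6) gives

$$
e_F\cdot w_s(1)-D(1)\le2|e_F|\sqrt{D(1)}-D(1)\le|e_F|^2 .
$$

Adding (19) and (20) therefore yields

$$
\begin{aligned}
\frac{\dot X}{64}\le{}&-\int\omega\Big(\frac{14}{64}|w_t|^2+\frac1{32}G+\frac32\beta|r_{ss}|^2\Big)+C\big(|v|^2+|e_F|^2\big)\\
&+C\big(\|d\|+|e_F|\big)\sqrt Q+C\beta\|r_{ss}\|\big(1+\|w_s\|\big).
\end{aligned}
$$

The first term is at most $-Q/32$, and the last is at most $C\sqrt\beta\,(\sqrt Q+Q)$. Choose $\beta_0$ so that $C\sqrt{\beta_0}\le1/128$. Young's inequality absorbs the terms containing $\sqrt Q$ at a further cost of $Q/128$. This proves (8). The bound $|X|\le CE$ follows from (6).

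### C. Proof of Proposition 3

Let $V=E+P+\mu X$ with $0<\mu\le1$. Since $e_F=-cv$, inequalities (7) and (8) give

$$
\dot V\le-\big(c-C\mu-C\nu\big)|v|^2-(\mu-C\nu)Q+C\|d\|\sqrt Q+C\big(\|d\|^2+\beta\big).
$$

Choose $\mu$ small, and then $\nu_0$ small, so that $c-C\mu-C\nu_0\ge0$, $\;C\nu_0\le\mu/4$, and $\frac12E\le V\le\frac32E$. Then

$$
\dot V\le-\tfrac\mu2Q+C\big(\|d\|^2+\beta\big)\le-\tfrac\mu3V+C\big(\|d\|^2+\beta\big).
$$

Integration gives the claim.

### D. Proof of Proposition 4

Constants now depend on $\Lambda,m,k,c$. With $e_u=u-u_d$, the error equations of the vehicle are

$$
m\ddot e_x=e_u-e_F,\qquad e_F=ke_z+c\dot e_z,\qquad v=\dot e_x-\dot e_z .
$$

They imply

$$
\frac d{dt}\Big(\tfrac m2|\dot e_x|^2+\tfrac k2|e_z|^2\Big)=-e_F\cdot v-c|\dot e_z|^2+e_u\cdot\dot e_x, \tag{23}
$$

$$
\frac d{dt}(-m\dot e_x\cdot e_x)=-m|\dot e_x|^2+(e_F-e_u)\cdot e_x, \tag{24}
$$

$$
\frac d{dt}(m\dot e_x\cdot e_z)=-k|e_z|^2+(e_u-c\dot e_z)\cdot e_z+m\dot e_x\cdot\dot e_z. \tag{25}
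$$

Let $Z=Q+|\dot e_x|^2+|e_z|^2$. Note that $\mathcal E\le CZ$ and $|e_x|^2\le8E+2|e_z|^2$.

*(i)* By (8),

$$
\dot X\le-Q+C_1\big(|\dot e_x|^2+|e_z|^2+|\dot e_z|^2+\Delta\big).
$$

Put $X_1=X-(C_1+1)\dot e_x\cdot e_x$. By (24) and Young's inequality,

$$
\dot X_1\le-\tfrac34Q-|\dot e_x|^2+C_2\big(|e_z|^2+|\dot e_z|^2+\Delta\big).
$$

Put $X_2=X_1+(C_2+1)\frac mk\dot e_x\cdot e_z$. By (25),

$$
\dot X_2\le-\tfrac12Z+C_3\big(|\dot e_z|^2+\Delta\big),\qquad|X_2|\le C_4\mathcal E .
$$

When (7) and (23) are added, the power $e_F\cdot v$ cancels:

$$
\frac d{dt}(\mathcal E+P)\le-c|\dot e_z|^2+C_5\nu\big(Z+|\dot e_z|^2+\beta\big)+C_5\sqrt{\Delta Z}.
$$

Let $\mu=\min\{c/(4C_3),1/(4C_4)\}$. Choose $\nu_0$ so that $C_5\nu_0\le\min\{\mu/8,c/4\}$ and $|P|\le\mathcal E/4$. Then $V=\mathcal E+P+\mu X_2$ satisfies $\frac12\mathcal E\le V\le\frac32\mathcal E$, and for some $\gamma>0$,

$$
\dot V\le-\tfrac c2|\dot e_z|^2-\tfrac\mu4Z+C\Delta\le-\gamma\big(V+|e_F|^2\big)+C\Delta .
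$$

Multiplying by $e^{\gamma t}$ and integrating gives (12).

*(ii)* Under (11), $|e_u|\le C_Re^{-\gamma_Rt}\sup|u_d|$. Substitute this and $d=0$ into (12).

*(iii)* Let $B=\Lambda I+A_0$ and $P_1=\int w_t\cdot H_Bw$. In the sum of (18) and (20), the terms containing the tension reduce to $\int(\varrho_0-\Lambda G)$, which is nonpositive by (17). Hence

$$
\frac d{dt}(E+P_1)\le e_F\cdot v+C|e_F|\sqrt E+C(E+\Delta).
$$

Since $H_Bw=Bw-\int_0^sB_sw$, we have

$$
|P_1|\le C\|w_t\|\|w\|\le\tfrac12E+C_6\|w\|^2 .
$$

Thus $U=\mathcal E+P_1+C_6\|w\|^2$ lies between $\frac12\mathcal E$ and $C\mathcal E$. Also $\frac d{dt}\|w\|^2\le CE$. Add (23), and absorb $C|\dot e_z|\sqrt E$ by means of $-c|\dot e_z|^2$. This gives $\dot U\le C(U+\Delta)$, and (14) follows.

### E. Proof of Proposition 5

*(i)* The mollification argument of Appendix B shows that every weak solution satisfies (15). The initial energies are bounded uniformly in $j$. On each $[0,t_1]$, we therefore have uniform bounds for $r^j$ in $L^\infty(H^1)$, for $r^j_t$ in $L^\infty(L^2)$, and for $F^j$ and $\ddot x^j$ in $L^2$. In addition,

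$$
\|r_s^j-q^j\|\le C\sqrt{\epsilon_j},\qquad\beta_j\|r^j_{ss}\|\le C\sqrt{\beta_j}.
$$

Along a subsequence, $r^j$, $x^j$ and $\dot x^j$ converge locally uniformly. Also $r^j_t\rightharpoonup r_t$ and $q^j\rightharpoonup r_s$ in $L^2_{loc}$, so $|r_s|\le1$.

Testing (2) with $r^j$ gives

$$
\int\big(N^j\cdot r^j_s+\beta_j|r^j_{ss}|^2\big)=-\frac d{dt}\int r_t^j\cdot r^j+\|r_t^j\|^2+\int ge_3\cdot r^j+F^j\cdot r^j(1).
$$

Since $N^j\cdot r_s^j\ge|N^j|$, the forces $N^j$ are bounded in $L^1$ on finite time intervals. A further subsequence converges weakly as measures, and the momentum equation passes to the limit.

*(ii)* Use the same $N_d$ and $z_d$ for every $j$. The quantities $y$, $y_t$, $\dot x_d$, $d$ and $u_d$ then differ uniformly by $O(\epsilon_j)$ from their values at $\epsilon=0$. The initial tension is zero, so $\mathcal E_j(0)\to\mathcal E(0)$.

Apply (12) to the $j$-th solution. On the left, discard the force integral and the nonnegative terms with coefficients $\epsilon_j$ and $\beta_j$. The remaining expression is convex in $r^j_t$ and affine in $q^j$. Integrate against an arbitrary nonnegative test function of time, and use weak lower semicontinuity. This gives the bound for almost every $t$.

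*(iii)* Rescale the unit of force so that the classical tension is at least one on $[0,t_1]$. Take the classical axial force as $N_d$ and the classical deflection of the mount as $z_d$. At $\epsilon=0$, this reference is the classical solution itself, with $d=0$ and $u_d=u$. Hence $\mathcal E_j(0)\to0$, and $\Delta_j\to0$ uniformly. The proof of (14) uses the reference only on $[0,t_1]$, so $\mathcal E_j\to0$ there.

### F. Construction of Feasible Maneuvers

Write $\tau=\delta t$, $\;N_d=n(\tau)-gse_3+U_1$ and $y_t=U_2$. Let $\Pi(N)=N/\sqrt{N\cdot N}+\epsilon N$. By (5), it suffices to solve

$$
U=\delta\int_0^s\mathcal F(U),\qquad\mathcal F(U)=\partial_\tau\big(U_2,\ \Pi(n-gse_3+U_1)\big). \tag{26}
$$

We use a weighted contraction argument of the type in [21]. For small $\theta>0$, put $h=\theta(2-s)-|\operatorname{Im}\tau|$. Consider continuous functions on $\{0\le s\le1,\ h>0\}$ that are holomorphic in $\tau$, with norm

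$$
\|U\|_*=\sup\big(|U|+h^{1/2}|U_\tau|\big).
$$

If $\theta$ is small and $\|U\|_*\le\theta$, then $N_d$ is bounded and $\operatorname{Re}(N_d\cdot N_d)\ge1$. Thus $\Pi$ and its first two derivatives are bounded along this ball. It follows that $\mathcal F$ is bounded and Lipschitz from the ball into the norm $\sup h^{1/2}|\cdot|$.

If $\phi$ is holomorphic in $\tau$ and $|\phi|\le h^{-1/2}$, Cauchy's estimate gives $|\phi_\tau|\le(h/2)^{-3/2}$. Moreover,

$$
\int_0^sh^{-1/2}\le2\theta^{-1/2},\qquad\int_0^sh^{-3/2}\le2\theta^{-1}h(s,\tau)^{-1/2}.
$$

Hence $\|\int_0^s\phi\|_*\le C(\theta)$. For small $\delta$, the right side of (26) is therefore a contraction of the ball, uniformly in $\epsilon\in[0,1]$.

The fixed point is real for real $\tau$, because the iterates starting from zero are. Cauchy's estimates and (26) bound all of its derivatives in $(s,\tau)$ for real $\tau$. So $\Lambda$ is bounded, $T_d\ge1$, and $\nu=O(\delta)$.

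### G. Proof of Proposition 6

Eliminating $F$ gives

$$
\frac d{dt}\Big(\int r_t\cdot\psi+m\dot x\cdot\psi(1)\Big)+\beta\int r_{ss}\cdot\psi_{ss}=\int(N_s+ge_3)\cdot\psi+\big(u+mge_3-N(1)\big)\cdot\psi(1). \tag{27}
$$

Regard this as a linear second-order equation on $L^2\times\mathbb R^3$, into which $\mathcal V$ embeds densely by $\psi\mapsto(\psi,\psi(1))$. Its stiffness form is symmetric and coercive up to a lower-order term, and its forcing is locally bounded in $L^2\times\mathbb R^3$. For such an equation, every finite-energy weak solution is strongly continuous in the energy space [20, Ch. 3, Thms. 8.1 and 8.2]. The mollification argument for (18) then gives, for all $t$,

$$
\mathcal E(t)=\mathcal E(0)+\int_0^t(u-u_d)\cdot\dot x\,d\tau. \tag{28}
$$

Consider a sequence of solutions with uniformly bounded energy and thrust on an interval. Test (27) with a function $\psi$ such that $\psi(1)=e_i$ and $\|\psi\|\le\kappa$. This shows that $m\dot x\cdot e_i$ is within $C\kappa$ of a function whose Lipschitz constant is uniform along the sequence. Since $\kappa$ is arbitrary, the velocities $\dot x$ are equicontinuous.

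Along a subsequence, $\dot x$ therefore converges uniformly and $u$ converges weakly. As in Appendix A, $r$ converges uniformly in time with values in $C^1$. The limit solves (27), so it also satisfies (28).

*(i)* Take $r(\cdot,0)=y$, $\;\dot x(0)=0$ and $r_t(s,0)=2\sqrt K\sin(j\pi s)e_1$. The initial energy is $K+E_0$, where $E_0=\frac\beta2\|y_{ss}\|^2$. Suppose that for every $j$ some solution with $|u|\le\bar u$ has $\mathcal E_j<K/2$ somewhere on $[0,t_1]$.

By (28), these solutions have bounded energy, so we may pass to a limit as above. The limit starts at rest at $y$, so its initial energy is $E_0$. The work integrals in (28) converge uniformly to that of the limit, which equals $\mathcal E(t)-E_0\ge-E_0$. Hence $\mathcal E_j(t)\ge K-o(1)$ uniformly on $[0,t_1]$, a contradiction.

*(ii)* By (28), $\mathcal E$ is nonincreasing and $\dot x\in L^2(0,\infty)$. The argument above shows that $\dot x$ is uniformly continuous, so $\dot x\to0$.

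For any $t_j\to\infty$, a subsequence of the time translates converges to a solution on $\mathbb R$ with $\dot x=0$ and $u=u_d$. For this limit, $v=0$, $\;e_F=0$, and $E$ is constant. Proposition 2 gives $\dot X\le-E+C\beta$ with $X$ bounded, so $E\le C\beta$.

Along the subsequence, $w_s(t_j)$ converges strongly. By (6), $\lim\|w_s(t_j)\|^2\le4C\beta$. Since the sequence $t_j$ was arbitrary, the claim follows.
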